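\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}

\title{\LARGE \bf The Variation of Inertial\\ Hegselmann-Krause Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the motion of {\em inertial Hegselmann-Krause (HK) systems} of $n$
agents with arbitrary time-varying inertias in $[0,1]$. In any dimension, the
kinetic 2-energy is at most $(8n)^{2n+1}$ however the trajectories are
subsampled, and no agent fluctuates by $\eps$ more than $(8n)^{2n}/\eps^2$
times. On the line, the agents travel a total distance of $O(n^6)$. In the
plane, by contrast, nine agents can have infinite kinetic $s$-energy for all
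$s<2$. In $\R^3$, for large $n$ and small $\eps$, an agent can fluctuate
$2^{\Omega(n)}/\eps^2$ times. We also give a planar {\em HK} system with
closed-minded agents whose communication network never settles, which answers
a question of Chazelle and Wang.
\end{abstract}

\section{Introduction}

In the Hegselmann-Krause model of opinion dynamics~\cite{HK}, every agent
repeatedly jumps to the average of the opinions within unit distance of its
own. Chazelle and Wang~\cite{CW} introduced the {\em inertial} version, in
which an agent may stop anywhere along the way. They bounded the sum of the
squared step lengths and deduced convergence when each agent either always
makes the full jump or never moves. Li~\cite{Li}, who calls the model
{\em mixed}, proved convergence when the fraction of the jump is bounded away
from zero, and also under a summability condition on the trajectory. The
$s$-energy bounds for averaging systems in~\cite{Cha11,Cha19} need a lower
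bound on the averaging weights, which inertial systems lack. Convergence is
delicate in this family of models: Etesami and Touri~\cite{ET} recently showed
that it can fail when the confidence radii differ.

This paper asks how much an inertial system can move when nothing is assumed
about its inertias. We find the exact range of exponents for which the kinetic
energy must be finite, in every dimension. We also bound the number of
fluctuations of an agent, a quantity over which step lengths alone give no
control.

\subsection{Upper bounds}

An inertial {\em HK} system has $n$ agents, with positions
$x_1(t),\ldots,x_n(t)\in\R^d$ at times $t=0,1,\ldots$ The {\em neighbors} of
$i$ form the set $N_i=\{j:\|x_j(t)-x_i(t)\|\leq 1\}$, where the norm is
Euclidean; note that $i\in N_i$. This relation defines the communication
network $G_t$. The agents move simultaneously according to
\begin{equation}\label{dyn}
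x_i(t+1)=x_i(t)+\frac{\lambda_i(t)}{|N_i|}\sum_{j\in N_i}
\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
where the {\em inertias} $\lambda_i(t)\in[0,1]$ are arbitrary. For $s>0$, we
define the {\em kinetic $s$-energy}~\cite{Cha11} and the {\em $s$-variation} by
\begin{align*}
K(s)&=\sum_{i=1}^n\,\sum_{t\geq 0}\|x_i(t+1)-x_i(t)\|^s,\\
V(s)&=\sum_{i=1}^n\ \sup_{t_0<t_1<\cdots}\
\sum_{k\geq 0}\|x_i(t_{k+1})-x_i(t_k)\|^s .
\end{align*}
Clearly $K(s)\leq V(s)$, with equality for $s=1$. We say that agent $i$ has
$m$ {\em $\eps$-fluctuations} if there are times $t_0<\cdots<t_m$ such that
$\|x_i(t_{k+1})-x_i(t_k)\|\geq\eps$ for all $k<m$.

The energy theorem of~\cite{CW} states that $K(2)\leq\lambda_0n^2/4$ if all
inertias are at most $\lambda_0$. This does not limit the number of
fluctuations, because a long trip made in tiny steps adds almost nothing to
$K(2)$. Our first result removes the restriction to consecutive times.

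\begin{theorem}\label{variation}
In any dimension, an $n$-agent inertial HK system satisfies
$V(2)\leq(8n)^{2n+1}$. For every $\eps>0$, no agent has more than
$(8n)^{2n}/\eps^2$ $\eps$-fluctuations.
\end{theorem}

The trajectories are therefore Cauchy sequences. The theorem thus contains the
fixed-point convergence proved in~\cite{CW,Li}, in a quantitative form that is
uniform in the dimension, the initial positions, and the inertias. It bounds
how often an agent fluctuates, not when: an inertial system can always pause.
On the line, we lower the exponent of the energy theorem from 2 to 1 and keep
the bound polynomial.

\begin{theorem}\label{line}
If $d=1$, an $n$-agent inertial HK system satisfies $K(1)=O(n^6)$, where the
implied constant is absolute. In particular, there are $O(n^6/\eps)$
$\eps$-fluctuations in all.
\end{theorem}

\subsection{Lower bounds}

Theorem~\ref{line} does not extend to any $s<1$. Keep one agent at 0, start a
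second one at 1, and give it inertia $1/((t+3)\log^2(t+3))$. The inertias are
summable, so the two agents stay a positive distance apart and the steps are of
the same order as the inertias. Hence $K(s)=\infty$ for all $s<1$. In higher
dimension, the threshold moves from 1 to 2, and the price of subsampling
becomes exponential.

\begin{theorem}\label{lower}
{\rm (a)} There is an inertial HK system of nine agents in $\R^2$ such that
$K(s)=\infty$ for all $0<s<2$.

{\rm (b)} There are constants $c,\eps_0,n_0>0$ such that, for any $n\geq n_0$
and $0<\eps\leq\eps_0$, some $n$-agent inertial HK system in $\R^3$ has an
agent with at least $2^{cn}/\eps^2$ $\eps$-fluctuations.
\end{theorem}

To summarize, $K(s)$ and $V(s)$ are finite for all systems if and only if
$s\geq1$ when $d=1$, and if and only if $s\geq2$ when $d\geq2$. For $d\geq3$,
large $n$, and small $\eps$, the maximum number of $\eps$-fluctuations lies
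between $2^{\Omega(n)}/\eps^2$ and $2^{O(n\log n)}/\eps^2$. We do not know
whether the logarithm is needed, whether the dependence on $n$ is exponential
in the plane, or what the best power of $n$ is in Theorem~\ref{line}.

\subsection{Closed-minded agents}

In an {\em HK} system with {\em closed-minded} agents, some agents always have
inertia 0 and the others always have inertia 1. It is shown in~\cite{CW} that
$G_t$ is then eventually constant if $d=1$, and for almost all initial
conditions if $d>1$. The authors expected the exceptional set to be
unnecessary and asked for the point to be settled. The exception is real.

\begin{theorem}\label{network}
There is an HK system with closed-minded agents, consisting of 22 agents in
$\R^2$, whose communication network changes at every step.
\end{theorem}

The closest earlier examples are those of Hegarty, Ognissanti, and
Wedin~\cite{HOW}, which are one-dimensional and use several distinct positive
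radii. Like ours, they switch a symmetric pair of neighbors on and off.

\section{The 2-Variation}\label{sec:variation}

In this section we prove Theorem~\ref{variation}. We omit the time $t$ when it
is understood and use primes for time $t+1$. We write $n_i=|N_i|$ and
$$
g_i=\sum_{j\in N_i}(x_j-x_i),\qquad v_i=g_i/n_i,\qquad
\Delta_i=x_i'-x_i=\lambda_iv_i .
$$
We call $g_i$ the {\em force} on agent $i$ and $v_i$ its {\em drift}.

\subsection{Dissipation}

We use the standard potential
$E=\sum_{i<j}\min\{\|x_i-x_j\|^2,1\}\leq n^2/2$ of~\cite{RMF}. The next lemma
is essentially the calculation of~\cite{CW} (see also~\cite{Li}), with two
terms retained for later use:
$$
U=\sum_i\sum_{j\in N_i}\|\Delta_i+\Delta_j\|^2,\qquad
S=\sum_{\{i,j\}}\bigl|\,\|x_i'-x_j'\|^2-1\bigr| .
$$
The sum defining $S$ runs over the pairs that are adjacent in exactly one of
$G_t$ and $G_{t+1}$.

\begin{lemma}\label{dissipation}
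At every step,
\begin{equation}\label{drop}
E-E'=2\sum_i(1-\lambda_i)\,g_i^T\Delta_i+\frac U2+S
\ \geq\ 2\sum_i\lambda_i\|v_i\|^2 .
\end{equation}
Consequently, $\sum_t\sum_i\lambda_i\|v_i\|^2\leq n^2/4$.
\end{lemma}

\proof
Checking each pair separately shows that $E'-E+S$ is the sum of
$\|x_i'-x_j'\|^2-\|x_i-x_j\|^2$ over the edges of $G_t$. By the symmetry of
the neighbor relation and the parallelogram law, this sum equals
$$
-2\sum_ig_i^T\Delta_i+\frac12\sum_i\sum_{j\in N_i}\|\Delta_i-\Delta_j\|^2
=-2\sum_ig_i^T\Delta_i+2\sum_in_i\|\Delta_i\|^2-\frac U2 .
$$
Since $n_i\|\Delta_i\|^2=\lambda_ig_i^T\Delta_i$, the identity follows. For
the inequality, note that $g_i^T\Delta_i\geq\lambda_i\|v_i\|^2$ and that the
terms $j=i$ give $U\geq4\sum_i\lambda_i^2\|v_i\|^2$.
\proofend

The bound $K(2)\leq\lambda_0n^2/4$ of~\cite{CW} follows at once.

\subsection{From dissipation to displacement}

An agent with a large drift pays for its motion in proportion to the distance
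covered. The difficulty lies with the small drifts. We round the configuration
to a lattice point, chosen so that every possible drift there is either zero
or much larger than the rounding error. This use of simultaneous approximation
is in the spirit of Frank and Tardos~\cite{FT}. Bounds of the same shape have
been studied for products of orthogonal projections~\cite{KKM}.

\begin{lemma}\label{displacement}
Let $x_1(t),\ldots,x_n(t)$ be real numbers that obey~{\rm(\ref{dyn})} for
arbitrary nonempty sets $N_i=N_i(t)\subseteq\{1,\ldots,n\}$. Given $t_1<t_2$,
let $D=\sum_{t_1\leq t<t_2}\sum_i\lambda_iv_i^2$. Then, for every $i$,
$$|x_i(t_2)-x_i(t_1)|\leq2(8n)^{n-1}\sqrt D .$$
\end{lemma}

\proof
If $D=0$, nothing moves, so assume that $D>0$. Translate so that $x_1(t_1)=0$
and set $H=4n(8n)^{n-1}\sqrt D$. Dirichlet's theorem states that, for any $k$
reals and any integer $Q\geq1$, some integer $1\leq q\leq Q^k$ multiplies each
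of them to within $1/Q$ of an integer. Apply it with $Q=8n$ to the $n-1$
numbers $x_i(t_1)/H$, $i>1$, and put $h=H/q$. We obtain $z\in h{\mathbb Z}^n$
such that
$$\|x(t_1)-z\|_\infty\leq\frac h{8n},\qquad 4n\sqrt D\leq h\leq H .$$
Let $u(t)=x(t)-z$. We prove by induction that, for $t_1\leq t\leq t_2$,
\begin{equation}\label{box}
\|u(t)\|_\infty\leq\frac h{8n}+\frac{2n}h\sum_{t_1\leq\tau<t}\sum_i
\lambda_i(\tau)v_i(\tau)^2\leq\frac h{4n}.
\end{equation}
The second inequality holds because $h^2\geq16n^2D$. Assume~(\ref{box}) at
time $t<t_2$ and write
$$
v_i=\beta_i+\frac1{n_i}\sum_{j\in N_i}(u_j-u_i),\qquad\text{where}\quad
\beta_i=\frac1{n_i}\sum_{j\in N_i}(z_j-z_i).
$$
We distinguish between two cases.
\begin{enumerate}
\item $\beta_i=0$. Then $u_i'$ is a convex combination of the $u_j$, so
$|u_i'|\leq\|u\|_\infty$.
\item $\beta_i\neq0$. Then $|\beta_i|\geq h/n$, so
$|v_i|\geq h/n-2\|u\|_\infty\geq h/(2n)$. It follows that
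$|u_i'|\leq|u_i|+\lambda_i|v_i|\leq\|u\|_\infty+(2n/h)\lambda_iv_i^2$.
\end{enumerate}
This proves~(\ref{box}) at time $t+1$. Finally,
$|x_i(t_2)-x_i(t_1)|\leq3h/(8n)\leq3H/(8n)$.
\proofend

Each coordinate of an inertial {\em HK} system satisfies the hypothesis of the
lemma. Squaring and summing over the coordinates, we find that
$$
\|x_i(t_{k+1})-x_i(t_k)\|^2\leq4(8n)^{2n-2}
\sum_{t_k\leq t<t_{k+1}}\sum_j\lambda_j\|v_j\|^2 .
$$
By Lemma~\ref{dissipation}, the sum over $k$ is at most
$n^2(8n)^{2n-2}\leq(8n)^{2n}$ for each agent. Both claims of
Theorem~\ref{variation} follow.
\proofend

\section{Inertial {\em HK} Systems on the Line}\label{sec:line}

We turn to Theorem~\ref{line}. A gap of length greater than 1 between
consecutive agents never closes, since the agents on either side stay in their
own convex hull. We may thus treat each component of $G_0$ separately and
assume that all agents remain in $[-n/2,n/2]$.

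On the line, an edge that appears or disappears changes a force by nearly
$\pm1$. (Integrality also drives the one-dimensional argument of~\cite{CW}.)
Taken modulo 1, the forces therefore behave like a mass that a moving agent
hands out evenly to its neighbors. Such pushing of residuals is familiar
from~\cite{ACL}, and potentials for tokens moved by an adversary appear
in~\cite{CTW}. What is special here is that an agent with a small force sits
near the mean of its neighbors. The mass then moves almost like a bounded
martingale, which cannot make many long jumps.

\subsection{The work of the forces}

Let $P=\sum_ig_i\Delta_i$. Each term of this sum is nonnegative.

\begin{lemma}\label{work}
If $d=1$, then $P\leq13(E-E')$. Hence $\sum_t(P+S)=O(n^2)$.
\end{lemma}

\proof
Cut the line into the intervals $[k,k+1)$ and let $c_i$ be the number of
agents in the interval containing $i$. The agents of one interval form a
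clique $B$, and
$\sum_{i,j\in B}(\Delta_i+\Delta_j)^2\geq2|B|\sum_{i\in B}\Delta_i^2$.
Therefore $\sum_ic_i\Delta_i^2\leq U/2$. The neighbors of $i$ lie in three
intervals, so at most $3c_i$ of them satisfy $c_j\leq c_i$.

Now view $\sum_in_i\Delta_i^2$ as the sum of $\Delta_i^2$ over the ordered
pairs $(i,j)$ of neighbors. The pairs with $c_j\leq c_i$ contribute at most
$3U/2$. For the others we use
$\Delta_i^2\leq2(\Delta_i+\Delta_j)^2+2\Delta_j^2$, which bounds their
contribution by $2U+3U$. Thus
$$
P=\sum_i(1-\lambda_i)g_i\Delta_i+\sum_in_i\Delta_i^2
\leq\sum_i(1-\lambda_i)g_i\Delta_i+\frac{13}2U,
$$
and the lemma follows from~(\ref{drop}).
\proofend

\subsection{Exposed agents}

We call an agent {\em exposed} at time $t$ if it has a neighbor at distance
greater than $1/4$, and {\em sheltered} otherwise.

\begin{lemma}\label{exposed}
The moves made by exposed agents have total length $O(n^5)$.
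\end{lemma}

\proof
Let $\langle g\rangle$ be the distance from $g$ to the nearest integer; this
function is subadditive and at most $|g|$. For $\lambda\in[0,1]$,
$$\langle(1-\lambda)g\rangle\leq\langle g\rangle-\lambda|g|+4\lambda g^2 .$$
Indeed, if $|g|\leq1/2$, the left side is $\langle g\rangle-\lambda|g|$.
Otherwise it is at most $\langle g\rangle+\lambda|g|$, and
$2\lambda|g|\leq4\lambda g^2$.

The new force $g_i'$ differs from
$$\sum_{j\in N_i}(x_j'-x_i')=(1-\lambda_i)g_i+\sum_{j\in N_i}\Delta_j$$
by one term $\pm(x_j'-x_i')$ for each neighbor $j$ gained or lost. Such a term
is within $|(x_j'-x_i')^2-1|$ of $1$ or $-1$. Since
$\lambda_i|g_i|=n_i|\Delta_i|$ and $\lambda_ig_i^2\leq ng_i\Delta_i$, we get
\begin{equation}\label{push}
\langle g_i'\rangle\leq\langle g_i\rangle
+\sum_{j\in N_i}\bigl(|\Delta_j|-|\Delta_i|\bigr)+4ng_i\Delta_i+e_i,
\end{equation}
where $e_i\geq0$ and $\sum_ie_i=2S$. Define
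$$w_i=n^2/4-x_i^2,\qquad\Phi=\sum_iw_i\langle g_i\rangle .$$
We have $0\leq w_i\leq n^2/4$, $|w_i'-w_i|\leq n|\Delta_i|$, and
$0\leq\Phi\leq n^3/8$. Multiply~(\ref{push}) by $w_i'$, sum over $i$, and use
the symmetry of the neighbor relation:
$$
\Phi'-\Phi\leq\sum_i\langle g_i\rangle(w_i'-w_i)
+\sum_i|\Delta_i|\sum_{j\in N_i}(w_j'-w_i')+n^3P+\frac{n^2S}2 .
$$
The first sum is at most $nP$. Replacing $w'$ by $w$ in the second one changes
it by at most
$$
n\sum_i\sum_{j\in N_i}|\Delta_i|\bigl(|\Delta_i|+|\Delta_j|\bigr)
\leq2n\sum_in_i\Delta_i^2\leq2nP .
$$
Moreover,
$$
\sum_{j\in N_i}(w_j-w_i)=-2x_ig_i-\sum_{j\in N_i}(x_j-x_i)^2
\leq n|g_i|-\sum_{j\in N_i}(x_j-x_i)^2 .
$$
Putting these bounds together,
$$
\sum_i|\Delta_i|\sum_{j\in N_i}(x_j-x_i)^2
\leq\Phi-\Phi'+(n^3+4n)P+\frac{n^2S}2 .
$$
By Lemma~\ref{work}, the right side sums to $O(n^5)$ over time. For an exposed
agent, the inner sum on the left exceeds $1/16$.
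\proofend

\subsection{Sheltered agents}

Fix a time $t$ and call the neighbor set of a sheltered agent a {\em cluster}.
A cluster has diameter at most $1/2$, and all other agents are more than $3/4$
away from its convex hull. Two clusters $N_i$ and $N_j$ that meet are equal:
we have $|x_i-x_j|\leq1/2$, so each of $i,j$ is within $3/4$ of all the
neighbors of the other. In particular, a sheltered member of a cluster has that
cluster as its neighbor set.

Let $\chi$ be the odd function that equals $z$ on $[0,1/2]$, falls linearly to
0 on $[1/2,3/4]$, and vanishes afterward. It is 2-Lipschitz. Our second
potential is
$$\Psi=\sum_i\Bigl|\sum_j\chi(x_j-x_i)\Bigr|\ \leq\ n^2/2 .$$
We carry out the moves of step $t$ in two stages, first those of the sheltered
agents and then those of the exposed ones. The second stage increases $\Psi$
by at most $4n$ times the total length of its moves.

During the first stage, the members of a cluster stay in its convex hull and
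the agents outside the clusters do not move. Hence only the terms of $\Psi$
indexed by cluster members can change. Consider a cluster of size $k$. We may
assume that $k\geq2$, since a lone agent does not move. Let $y_i$ be the
positions of its members relative to their mean, and let $Y=\sum_iy_i^+$,
where $y^+=\max\{y,0\}$. The cluster contributes $k\sum_i|y_i|=2kY$ to $\Psi$.

Let $a$ and $b$ be the total lengths of the rightward and leftward moves in
the cluster. By symmetry we may assume that $a\geq b$. Each $y_i$ is replaced
by a point $\tilde y_i$ between 0 and $y_i$, so $a\leq Y$ and
$\sum_i\tilde y_i^+=Y-b$. The mean moves right by $\mu=(a-b)/k$, and
$b+\mu\leq a\leq Y$. The new value of $Y$ is therefore
$$\sum_i(\tilde y_i-\mu)^+\leq(Y-b-\mu)^+=Y-b-\mu .$$
The contribution of the cluster drops by at least $2k(b+\mu)\geq2(a+b)$.

Summing over all clusters and times, we see that the sheltered moves have
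total length at most $n^2/4$ plus $2n$ times that of the exposed moves.
Theorem~\ref{line} now follows from Lemma~\ref{exposed}.
\proofend

\section{Lower Bounds}\label{sec:lower}

This section contains the two constructions of Theorem~\ref{lower}. In both,
every agent stays close to a fixed {\em base} position; its {\em offset} is
its displacement from the base. An agent has inertia 0 unless we say that it
moves.

\subsection{Handles}

We begin with a device for adjusting forces exactly.

\begin{lemma}\label{handle}
Let $a_1,a_2,a_3\in\R^2$ be the vertices of a triangle with the origin in its
interior. There is $\gamma>0$ with the following property. If three agents
have drifts within $\gamma$ of $a_1,a_2,a_3$, and if $\|\beta\|\leq\gamma$,
then one step with inertias at most $\|\beta\|/\gamma$ changes the sum of
their positions by exactly $\beta$.
\end{lemma}

\proof
For $\gamma$ small enough, the triangle formed by the drifts contains the disk
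of radius $\gamma$ about the origin. If $\beta\neq0$, write
$\gamma\beta/\|\beta\|$ as a convex combination of the drifts and multiply the
coefficients by $\|\beta\|/\gamma$.
\proofend

A {\em handle} is a triple of agents whose drifts satisfy the hypothesis of
the lemma whenever all offsets are below some constant. Its {\em control} is
the sum of the three offsets, which are initially zero. We can make a control
take any prescribed sequence of values, one step for each, provided that the
total variation of the sequence, starting from zero, is below a suitable
constant. The offsets in the handle are then at most proportional to that
variation, so they do remain small.

\subsection{An oscillator}

An {\em oscillator} consists of a {\em pendulum} based at $(0,0)$, two
{\em helpers} based at $(1,0)$, and two handles with controls $b$ and $b'$.
(Primes no longer refer to time.) For some constants $\kappa,\kappa'\geq1$, we
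require the following whenever the offsets are small.
\begin{enumerate}
\item[(O1)] If the helpers have offsets $\alpha,\alpha'$ and neither is
adjacent to the pendulum, then the mass center of the neighbors of either
helper is $(1,0)+(\alpha+\alpha'+b')/\kappa'$.
\item[(O2)] If the pendulum has offset $u$ and is adjacent to exactly one
helper, of offset $\alpha$, then it has $\kappa+1$ neighbors and the force on
it is $\alpha+b-\kappa u+(0,f)$. We call the scalar $f$ the {\em load}.
\end{enumerate}
The helpers take turns pulling the pendulum up and down. A swing of amplitude
$\eta$ changes its distance to a helper by only $O(\eta^2)$, so the next
helper can take over after a horizontal shift of that order.

Let $\eta_0>\eta_1>\cdots>0$ and $z_0>z_1>\cdots$ be two sequences, finite or
infinite, such that $z_{k-1}-z_k>2\eta_k^2$. Define
\begin{gather*}
\xi_k=\frac{z_{k-2}-z_k}{1-\eta_k/\eta_{k-2}},\qquad
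u_k=\Bigl(z_k+2\eta_k^2,\ (-1)^{k-1}\frac{\eta_k}{5\kappa}\Bigr),\\
\Gamma=\eta_0+|z_0|+\sum_{k\geq1}(z_{k-1}-z_k)+\xi_2
+\sum_{k\geq3}|\xi_k-\xi_{k-1}| .
\end{gather*}

\begin{lemma}\label{oscillator}
Suppose that $\Gamma$ is below a constant that depends only on the constants
of the oscillator. Then the pendulum can be made to visit $u_2,u_3,\ldots$ in
turn, going from $u_k$ to $u_{k+1}$ in a single step, provided that the load
at that step satisfies $|f|\leq\eta_k/5$. The abscissas of these points have
size and total variation at most $\Gamma$.
\end{lemma}

\proof
Let $\alpha_k=(z_k,(-1)^k\eta_k)$ and $X_k=z_k+2\eta_k^2$. We have
$z_k<X_k<z_{k-1}$, which gives the last claim. We proceed in rounds
$k=2,3,\ldots$ Round $k$ begins with the pendulum at $u_k$ and the helpers at
offsets $\alpha_{k-2}$ and $\alpha_{k-1}$. Since $X_k<z_{k-1}<z_{k-2}$,
neither helper is adjacent to the pendulum.

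First we set
$$b'=\kappa'(z_{k-2}-\xi_k,0)-\alpha_{k-2}-\alpha_{k-1}.$$
By (O1), the helpers now see a mass center at offset $(z_{k-2}-\xi_k,0)$. We
move the helper at $\alpha_{k-2}$ with inertia $1-\eta_k/\eta_{k-2}$, which
takes it exactly to $\alpha_k$. It is now adjacent to the pendulum, because
their squared distance is at most $(1-2\eta_k^2)^2+(6\eta_k/5)^2<1$.

We keep the ordinate of $b$ at zero. By (O2), the ordinate of the force on the
pendulum is $(-1)^k6\eta_k/5+f$. It has sign $(-1)^k$ and magnitude between
$\eta_k$ and $7\eta_k/5$. The ordinate of $u_{k+1}-u_k$ is
$(-1)^k(\eta_k+\eta_{k+1})/(5\kappa)$, so it is produced by some inertia
$\lambda\in[1/7,4/5]$. We set the abscissa of $b$ to
$$\kappa X_k-z_k+(\kappa+1)(X_{k+1}-X_k)/\lambda$$
and move the pendulum with inertia $\lambda$. It lands at $u_{k+1}$, and the
round is over.

The ordinate of $b'$ in round $k$ has magnitude $\eta_{k-2}-\eta_{k-1}$, and
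these numbers sum to at most $\eta_0$. The abscissas of $b$ and $b'$ have
total variation $O(\Gamma)$, by the formulas above. So both controls can be
realized, and all offsets are $O(\Gamma)$.
\proofend

We now prove part (a) of Theorem~\ref{lower}. To the pendulum and the helpers
we add six agents, based at
$$
(-0.1,0),\ (-0.45,\pm0.2)\qquad\text{and}\qquad(1.1,0),\ (0.95,\pm0.4).
$$
For small offsets, the neighbors of each agent in the left triple are the
triple itself and the pendulum. Their bases have mass center $(-1/4,0)$, which
is interior to the left triangle. The neighbors of each agent in the right
triple are the triple itself and the two helpers. Their bases have mass center
$(1,0)$, which is interior to the right triangle. Both triples are therefore
handles. The bases of the left triple sum to $(-1,0)$ and those of the right
triple to $(3,0)$. It follows that (O1) and (O2) hold with $\kappa=4$,
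$\kappa'=5$, and no load.

Fix a large integer $l_0$, write $l=k+l_0$, and choose
$$z_k=\frac1{\log l},\qquad\eta_k=\frac1{2\sqrt l\,\log l}.$$
Then $z_{k-1}-z_k\geq1/(l\log^2l)=4\eta_k^2$. Furthermore,
$$
z_{k-2}-z_k=\frac{2+O(1/l)}{l\log^2l},\qquad
1-\frac{\eta_k}{\eta_{k-2}}=\frac{1+2/\log l+O(1/l)}l,
$$
so that
$$\xi_k=\frac2{(2+\log l)\log l}+O\Bigl(\frac1{l\log^2l}\Bigr).$$
The first term is monotone and the second is summable; hence
$\Gamma=O(1/\log l_0)$ and Lemma~\ref{oscillator} applies. In round $k$, the
pendulum makes a step of length at least $\eta_k/20$, and
$\sum_k\eta_k^s=\infty$ for all $s<2$.
\proofend

\subsection{A cascade}

To prove part (b), we use the oscillator to drive a chain of gears. Each gear
turns many short strokes into one long stroke while feeling almost no force.
Fix an integer $m\geq1$ and a small $\eps>0$, and set
$$R=100,\qquad M=4R^2,\qquad A_l=\eps\,(R/M)^{m-l}\quad(0\leq l\leq m).$$
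All constants below are independent of $m$ and $\eps$.

\paragraph{The ideal motion.}
We first describe real variables $p_0,\ldots,p_m$ and $q_1,\ldots,q_m$ that
move in continuous time, starting from 0. The variable $p_0$ sweeps $[0,A_0]$
at constant speed, in alternating upstrokes and downstrokes. For $l\geq1$, we
maintain the relation
\begin{equation}\label{gear}
p_l+q_l=p_{l-1}/R
\end{equation}
by moving only one of $p_l,q_l$ at a time. During the first $2M$ strokes of
$p_{l-1}$, we move $p_l$ on the upstrokes and $q_l$ on the downstrokes. During
the next $2M$ strokes the roles are exchanged, and the pattern then repeats.

Let $\tau_l=A_{l-1}/R=A_l/M$. In the first $2M$ strokes of $p_{l-1}$, the
variable $p_l$ rises from 0 to $A_l$ in installments of $\tau_l$, while $q_l$
falls to $-A_l$. This period is an upstroke of $p_l$. In the next $2M$
strokes, both variables return to 0, and this is a downstroke. A stroke of
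$p_m$ thus lasts $(2M)^m$ strokes of $p_0$.

For $l\geq1$, we call the multiples of $\tau_l$ interior to the range of $p_l$
or $q_l$ its {\em notches}, and we call $[j\tau_l,(j+1)\tau_l]$ {\em cell}
$j$. We need three consequences of the definition.
\begin{enumerate}
\item During a stroke of $p_0$, each variable either rests or moves at
constant speed in the direction of $p_0$. The speed at level $l$ is $R^{-l}$
times that of $p_0$.
\item A variable reaches a notch only at the end of a stroke of $p_0$, and it
never reverses its direction at a notch.
\item While $y\in\{p_l,q_l\}$ is crossing cell $j$, we have
$y=j\tau_l+p_{l-1}/R$, that is,
\begin{equation}\label{balance}
p_{l-1}-Ry+jA_{l-1}=0 .
\end{equation}
\end{enumerate}

\paragraph{The layout.}
The whole system will be symmetric about the plane $\Pi=\R^2\times\{0\}$, and
mirror images always receive the same inertia. Agents in $\Pi$ therefore stay
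in $\Pi$. We refer to the third coordinate as the {\em height}. The agents of
$\Pi$ are based at the following {\em sites}: the pendulum at $(0,0)$, the
helpers at $(1,0)$, and a {\em block} of $M$ agents at each of
$$
{\sf P}_l=(-0.9(l+1),0)\quad(0\leq l\leq m),\qquad
{\sf Q}_l=(-0.9\,l,(-1)^l\,0.9)\quad(1\leq l\leq m).
$$
The agents of a block always coincide. They move only along the ordinate, and
their offset will track the variable $p_l$ or $q_l$. For small offsets,
${\sf P}_0$ is adjacent to the pendulum and ${\sf P}_{l-1}$ is adjacent to
${\sf P}_l$ and ${\sf Q}_l$. The only other edges between sites are those
joining the pendulum to a helper.

Each site gets a handle. Take an equilateral triangle of circumradius $0.1$
centered at the site, and place an agent at height $0.98$ above each vertex.
Add $B$ closed-minded agents at height $1.9$ above the site, and reflect all
of these in $\Pi$. The six handle agents are adjacent to the agents of their
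own site and to no other agent of $\Pi$. Each upper handle agent is adjacent
to the $B$ agents above its site and, in the finished system, to a number of
other agents bounded independently of $B$. For a large constant $B$ and small
offsets, the projection of its drift on $\Pi$ is thus as close as we like to
the vector from its vertex to the site. We can apply Lemma~\ref{handle} to
these projections. The heights also change by at most a constant times the
variation of the control. We now take the control to be the sum of all six
offsets, which is a vector in $\Pi$.

A {\em well} with center $o\in\Pi$ and radius $\rho<1$ is a pair of
closed-minded agents at heights $\pm\sqrt{1-\rho^2}$ over $o$. To an agent of
$\Pi$, it acts as two neighbors placed at $o$ if the agent is within distance
$\rho$ of $o$, and it is invisible otherwise. This is a variant of the way
anchors encode confidence radii in~\cite{CW}. We use wells of two kinds.

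First, for each notch $y_0$ of a block at level $l\geq1$, we add two wells of
radius $\rho=RA_l/4$, centered at the offsets $(0,y_0\pm\rho)$. Since
$2\rho>A_l$, a block that is in its range and not at $y_0$ sees exactly one of
the two. The block thus gains $2(M-1)$ neighbors. When it passes a notch going
up, the force on it increases by $4\rho=MA_{l-1}$.

Second, at each site other than that of the helpers, we add identical wells of
radius $0.1$ until the number of neighbors from outside the site reaches
$$
\begin{cases}
RM+M/R&\text{for ${\sf P}_l$, where $1\leq l<m$;}\\
RM&\text{for ${\sf P}_m$ and all ${\sf Q}_l$;}\\
RM+1&\text{for ${\sf P}_0$, and for the pendulum (counting one helper).}
\end{cases}
$$
In each case, the number $\nu$ of agents to be added is even and at least
$(R-6)M$. The force at a site is an affine function of the offsets and the
cell index. Apart from the new wells, its constant term has norm at most
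$2.7M+1+O(M\eps)\leq3M$. We cancel this term by choosing the common center of
the new wells. The center is within $3M/\nu<0.04$ of the site, so these wells
are always seen from that site and from no other.

The system has $O(m)$ agents. Conditions (O1) and (O2) hold with
$\kappa=RM+1$ and $\kappa'=8$, and the load is $M$ times the offset of
${\sf P}_0$. Write $\hat p_l,\hat q_l$ for the actual offsets of the blocks,
$Y$ for the ordinate of the pendulum, and $M\beta$ for the ordinate of the
control at the site under consideration. For a block in cell $j$ and not at a
notch, the ordinate of the force, divided by $M$, is
\begin{equation}\label{forces}
\begin{cases}
\hat p_{l-1}+\hat p_{l+1}+\hat q_{l+1}-(R+1/R)\hat p_l+jA_{l-1}+\beta
&\text{at ${\sf P}_l$, $1\leq l<m$;}\\
\hat p_{m-1}-R\hat p_m+jA_{m-1}+\beta&\text{at ${\sf P}_m$;}\\
\hat p_{l-1}-R\hat q_l+jA_{l-1}+\beta&\text{at ${\sf Q}_l$.}
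\end{cases}
\end{equation}
At ${\sf P}_0$, it is
\begin{equation}\label{force0}
Y/M+\hat p_1+\hat q_1-(R+1/M)\hat p_0+\beta .
\end{equation}
We use the abscissa of the control at ${\sf P}_0$ to cancel the abscissa of
the pendulum, and we keep the abscissas of the other block controls at zero.
The force on every block then has abscissa zero.

\paragraph{The schedule.}
Let $\eta=10\kappa^2A_0$ and $T=\lfloor\theta/\eta^2\rfloor$, where $\theta>0$
is a small constant. For $0\leq k\leq T$, we set
$$\eta_k=\eta\,e^{-k/(2T)}\geq\eta/2,\qquad z_k=-3k\eta^2 .$$
Then $\xi_k=6\eta^2/(1-e^{-1/T})\leq12\theta$ does not depend on $k$, so
$\Gamma\leq\eta+15\theta$. The load will be at most $MA_0\leq\eta_k/5$. For
$\theta$ and $\eps$ small enough, Lemma~\ref{oscillator} applies, and the
abscissa of the control at ${\sf P}_0$ has small total variation as well.

After round $k=2,\ldots,T-1$ of the oscillator, we pause it and let the blocks
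imitate one stroke of $p_0$, in the direction $\sigma=(-1)^k$. At this point,
\begin{equation}\label{drive}
\sigma Y=\eta_{k+1}/(5\kappa)\geq\kappa A_0\geq RMA_0 .
\end{equation}
We divide the stroke into $L$ equal ticks, each of which takes one step, and
put $\delta=A_0/L$. Between ticks, each block is to be at the ideal value of
its variable, with one exception. If that value is a notch, the block
overshoots it by $\delta R^{-m}/2$ in its direction of travel. By properties 1
and 2 of the ideal motion, a block that is due to move is not at a notch and
lies in the cell that its variable is about to traverse. The required move has
sign $\sigma$ and length at most $2\delta$. All other blocks stay in place.

It remains to check that these moves are allowed. Before the stroke, we set
$\beta=4R\delta\sigma$ at every block. Consider a block that is due to move,
and evaluate its force at the ideal values with $\beta=0$. By~(\ref{gear})
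and~(\ref{balance}), the expression in~(\ref{forces}) vanishes.
By~(\ref{gear}) and~(\ref{drive}), the expression in~(\ref{force0}) is zero or
has sign $\sigma$. Passing to the actual offsets changes either expression by
at most $(R+4)\delta$. The true force therefore has sign $\sigma$ and
magnitude at least
$$(3R-4)M\delta\geq2\delta(R+2)M .$$
A block agent has at most $(R+2)M$ neighbors, so its drift has length at least
$2\delta$. Some inertia in $[0,1]$ thus produces the required move exactly.
The ordinates of the block controls have total variation $O(T\delta)$, which
we make as small as needed by choosing $L$ large.

The block ${\sf P}_m$ completes $\lfloor(T-2)/(2M)^m\rfloor$ strokes, each of
length exactly $A_m=\eps$. Since $T=\Theta\bigl((M/R)^{2m}/\eps^2\bigr)$ and
$(M/R)^2=4M$, this number is $\Omega(2^m/\eps^2)$. Given a large $n$, we take
$m$ proportional to $n$ and place the unused agents far away. This completes
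the proof of Theorem~\ref{lower}.
\proofend

\section{{\em HK} Systems with Closed-Minded Agents}\label{sec:network}

We close with the example of Theorem~\ref{network}. It has four mobile agents:
a hub based at the origin and three leaves based at
$$\ell_1=(0,0.9),\qquad\ell_2,\ell_3=(\pm0.45\sqrt3,-0.45).$$
There are 18 closed-minded agents: four at $\frac54\ell_1$, six at each of
$\frac76\ell_2$ and $\frac76\ell_3$, and two {\em sentinels} at
$\ell_1\pm(1,0)$.

Give the mobile agents small offsets along the ordinate. The neighbors of the
hub are the four mobile agents. The neighbors of a leaf are itself, the hub,
and the closed-minded agents on its ray. In addition, the first leaf is
adjacent to both sentinels if its offset is zero, and to neither otherwise. In
all cases, the bases of the neighbors of a mobile agent average to its own
base. Its new offset is therefore the mean offset of its neighbors.

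List the offsets with the hub first. The hub has 4 neighbors, the first leaf
has 8 or 6, and the other leaves have 8. Two steps of the dynamics give
$$
\delta\,(4,0,-3,-3)\ \longmapsto\
\delta\,\Bigl(-\frac12,\frac12,\frac18,\frac18\Bigr)\ \longmapsto\
\frac\delta{64}\,(4,0,-3,-3).
$$
Starting from $\delta=10^{-3}$, the first leaf is adjacent to the sentinels at
all even times and at no odd time.
\proofend

\end{document}
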